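\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pf}{\medskip\par\noindent{\sc Proof.\ }}
\newcommand{\done}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{An Elementary Proof of the Specific-Heat Bound\\ for Metropolis Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Caracciolo--Pelissetto--Sokal
lower bounds on the integrated and exponential autocorrelation times of a
Metropolis algorithm. The constants are the original ones, and so is the
setting: the proposal matrix satisfies detailed balance for some
distribution, and the energy relative to that distribution has finite
nonzero variance. We keep the original one-step estimate, but replace the
spectral theory by a telescoping sum and the Schwarz inequality. No operator
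is diagonalized or inverted. An example shows that the constants are optimal.
\end{abstract}

\noindent{\bf PACS number(s):} 02.70.Lq, 02.50.Ga

\bigskip

In 1993, Caracciolo, Pelissetto and Sokal \cite{CPS93} showed that the
autocorrelation times of a Metropolis algorithm with reversible proposals are
at least of the order of the variance of the energy. Their argument has two
parts. The first is an elementary estimate of the energy change in one step.
The second passes from one step to long times; it consists of two
inequalities which they quote from \cite[Appendix A]{CPS90} and which rest on
the spectral theorem for self-adjoint operators. The purpose of this note is
to prove the whole theorem directly from the definitions. The idea is to write
down one auxiliary observable whose autocorrelations add up to a sum of
squares, and to notice that the same series telescopes.

We first fix the setting, which is that of \cite{CPS93}. Let $\pi$ and
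$\pi^{(0)}$ be probability distributions on a finite or countable set $S$, and
let the proposal matrix $P^{(0)}=\{p^{(0)}_{xy}\}$ satisfy detailed balance
for $\pi^{(0)}$. (On a general state space, the sums over states in the two
proofs below become integrals.) An algorithm of Metropolis type
\cite{Metropolis,Hastings} is a transition matrix $P=\{p_{xy}\}$ with
\begin{equation}
  p_{xy} \;=\; p^{(0)}_{xy}\,
  F\!\left(\frac{\pi_y\,p^{(0)}_{yx}}{\pi_x\,p^{(0)}_{xy}}\right)
  \qquad (x\neq y),
  \label{def}
\end{equation}
where $F\colon[0,\infty]\to[0,1]$ obeys $F(z)=zF(1/z)$ for $0\le z<\infty$.
This relation gives detailed balance, $\pi_xp_{xy}=\pi_yp_{yx}$, and it also
gives $F(z)\le z$.

The energy is $H(x)=-\log(\pi_x/\pi^{(0)}_x)$, with $H(x)=+\infty$ if
$\pi_x=0$. We assume that its variance under $\pi$ satisfies
$0<\var(H)<\infty$, as is needed for its autocorrelation times to make sense.
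Write $\Delta H=H(y)-H(x)$. By detailed balance for $P^{(0)}$, the argument of
$F$ in (\ref{def}) equals $e^{-\Delta H}$ whenever $\pi_xp^{(0)}_{xy}>0$. Hence
\begin{equation}
  p_{xy} \;\le\; p^{(0)}_{xy}\,e^{-\Delta H}
  \qquad (x\neq y,\ \pi_x>0).
  \label{uphill}
\end{equation}
In particular, the chain in equilibrium never visits a state of infinite
energy. We denote the equilibrium probability of an uphill proposal by
\begin{equation}
  f_+ \;=\; \sum_{x,y:\ \Delta H>0}\pi_x\,p^{(0)}_{xy} .
\end{equation}

Next we define the autocorrelation times. Let $\av{\cdot}$ denote expectation
under $\pi$, and put $(PA)(x)=\sum_yp_{xy}A(y)$. All observables are real and
square-integrable; $P$ preserves this class, since $\av{(PA)^2}\le\av{A^2}$.
Set
\[
  C_{AA}(t)=\av{A\,P^{|t|}A}-\av{A}^2
\]
and, when $C_{AA}(0)>0$, set $\rho_{AA}(t)=C_{AA}(t)/C_{AA}(0)$ and
\begin{equation}
  \tau_{int,A}=\frac12\sum_{t=-\infty}^{\infty}\rho_{AA}(t),\qquad
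  \tau_{exp,A}=\limsup_{t\to\infty}\frac{t}{-\log|\rho_{AA}(t)|} .
\end{equation}
Finally, $\tau_{exp}=\sup_A\tau_{exp,A}$. Any statement about $\tau_{int,A}$
presupposes that its series has a sum, finite or $+\infty$ \cite{note}.

We shall use two identities. Detailed balance says that
$\av{A\,PB}=\av{(PA)\,B}$, so that
\begin{equation}
  C_{AA}(s+t) \;=\; \av{(P^sA)(P^tA)}
  \qquad\text{if } \av{A}=0 \text{ and } s,t\ge0 .
  \label{split}
\end{equation}
And for any $B$, expanding the square shows that
\begin{equation}
  \av{B^2}\pm\av{B\,PB}
  \;=\; \frac12\sum_{x,y}\pi_x\,p_{xy}\,[B(x)\pm B(y)]^2 .
  \label{square}
\end{equation}

Here is the passage from one step to long times. The statement is known; the
simplification lies in its proof.

\bigskip\par\noindent
{\bf Proposition.}
Let $P$ satisfy detailed balance for $\pi$, and suppose that
$\rho_{AA}(1)\ge1-\delta$ for some $\delta>0$. Then
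$\tau_{int,A}\ge1/\delta-1/2$. If $\delta<1$, then also
$\tau_{exp,A}\ge-1/\log(1-\delta)$.

\pf
Normalize so that $\av{A}=0$ and $\av{A^2}=1$, and write $\rho=\rho_{AA}$.
For the first claim we may suppose $\tau_{int,A}$ finite, so that
$\rho(t)\to0$. Consider
\[
  R \;=\; \delta A-(A-PA).
\]
By (\ref{split}), for $t\ge0$,
\[
  C_{RR}(t) \;=\; \delta^2\rho(t)-2\delta\,[\rho(t)-\rho(t+1)]
                  +[\rho(t)-2\rho(t+1)+\rho(t+2)] .
\]
Sum this over $t\ge0$. On the right, both brackets telescope. On the left,
each pair $C_{RR}(2k)+C_{RR}(2k+1)$ is nonnegative, since it equals
(\ref{square}) with the plus sign and $B=P^kR$. Thus
\begin{equation}
  0 \;\le\; \delta^2\left(\tau_{int,A}+\tfrac12\right)-2\delta+[1-\rho(1)]
    \;\le\; \delta^2\left(\tau_{int,A}+\tfrac12\right)-\delta ,
  \label{main}
\end{equation}
which is the first claim.

For the second, the Schwarz inequality and (\ref{split}) give
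\[
  \rho(t)^2 \;=\; \av{A\,P^tA}^2 \;\le\; \av{(P^tA)^2} \;=\; \rho(2t).
\]
So $\rho(t)\ge(1-\delta)^t$ for $t=1,2,4,8,\ldots$, and this subsequence
suffices for the $\limsup$.
\done

The observable $R=PA-(1-\delta)A$ has a simple meaning. The hypothesis allows
$A$ to lose at most a fraction $\delta$ of its correlation in the first step.
If it went on relaxing at exactly that rate, we would have $R=0$ and
$\tau_{int,A}=1/\delta-1/2$. So $R$ measures the departure from purely
exponential relaxation, and (\ref{main}) says that such a departure can only
lengthen the autocorrelation time.

The result of \cite{CPS93} now takes one more computation.

\bigskip\par\noindent
{\bf Theorem.}
Let $P$ be an algorithm of Metropolis type whose proposal matrix satisfies
detailed balance for $\pi^{(0)}$, and let $0<\var(H)<\infty$. Then
\begin{equation}
  \tau_{int,H} \;\ge\; \frac{e^2}{4}\,\frac{\var(H)}{f_+}-\frac12
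  \label{thm1}
\end{equation}
and, whenever the argument of the logarithm is positive,
\begin{equation}
  \tau_{exp} \;\ge\; \tau_{exp,H} \;\ge\;
  -1\Big/\log\!\left(1-\frac{4f_+}{e^2\var(H)}\right).
  \label{thm2}
\end{equation}
If $f_+=0$, both right-hand sides are read as $+\infty$.

\pf
Use (\ref{square}) with the minus sign and $B=H$. By detailed balance the
uphill and downhill moves contribute equally, so (\ref{uphill}) gives
\begin{align}
  \var(H)\,[1-\rho_{HH}(1)]
  &\;=\; \sum_{0<\Delta H<\infty}\pi_x\,p_{xy}\,(\Delta H)^2 \nonumber\\
  &\;\le\; f_+\,\max_{z\ge0}z^2e^{-z} \;=\; \frac{4f_+}{e^2} .
  \label{onestep}
\end{align}
Apply the Proposition with $\delta=4f_+/(e^2\var(H))$, or with arbitrarily
small $\delta>0$ if $f_+=0$.
\done

Let us compare this argument with its predecessors. The estimate
(\ref{onestep}), and the way it is obtained, are taken from \cite{CPS93}. For
the rest, we know of two earlier routes.

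The first represents $\rho(t)$ as the $t$-th moment of a spectral measure on
$[-1,1]$, sums the geometric series under the integral, and applies Jensen's
inequality \cite{CPS90,MadrasSlade}. The elementary treatment of asymptotic
variances by Neal and Rosenthal \cite{NealRosenthal} also diagonalizes $P$,
and assumes $S$ finite.

The second route, which is the closest to ours, inserts a trial function in
the variational formula
\[
  \av{A\,(I-P)^{-1}A} \;=\; \sup_B\,\bigl[\,2\av{AB}-\av{B\,(I-P)B}\,\bigr]
  \qquad(\av{A}=0);
\]
see \cite{CPS90,AndrieuVihola,Sherlock}, and \cite{ALPW} for an application to
lower bounds for Metropolis chains. Here one must construct the inverse and
relate it to $\tau_{int,A}$. In the absence of a spectral gap this is done by
replacing $P$ by $\lambda P$ and letting $\lambda\uparrow1$. Formally, our
series $\sum_{t\ge0}C_{RR}(t)$ is $\av{R\,(I-P)^{-1}R}$, the square that is
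completed in this formula when $B=A/\delta$. Our observation is that its sign
and its value can both be read off the series itself, so that neither the
inverse nor its regularization is needed.

The separate ingredients are classical. The positivity of sums of adjacent
autocorrelations appears in Geyer \cite{Geyer}; subtracting the linear part of
the drift, as in $R$, is familiar from Mori's projection method \cite{Mori};
and the iterated Schwarz inequality is the usual way of showing that the norm
of a self-adjoint operator equals its spectral radius.

\bigskip

{\bf Example.} {\em Free spins in a unit field.}\/
Let $S=\{-1,1\}^N$, let $\pi^{(0)}$ be uniform, and let
$\pi_\sigma\propto\exp\sum_i\sigma_i$. Propose to flip a uniformly chosen
spin, and take $F(z)=\min(z,1)$. A spin points down with probability
$q=1/(1+e^2)$, so $\var(H)=4Nq(1-q)$ and $f_+=1-q$. Therefore
\[
  \delta \;=\; \frac{4f_+}{e^2\var(H)} \;=\; \frac{1+e^{-2}}{N} .
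\]
The mean change of $\sigma_i$ in one step is $-2e^{-2}/N$ if $\sigma_i=1$, and
$2/N$ if $\sigma_i=-1$. In both cases it equals
$-\delta\,(\sigma_i-\av{\sigma_i})$. Hence $R=0$ for the centered energy, and
$\rho_{HH}(t)=(1-\delta)^{|t|}$. So (\ref{thm1}) is an equality for every $N$,
and the bound on $\tau_{exp,H}$ in (\ref{thm2}) is an equality for every
$N\ge2$. Thus the constants in the bounds on $\tau_{int,H}$ and $\tau_{exp,H}$
cannot be improved, even when $\var(H)$ is large.

\bigskip

We end with a remark on scope. The proof uses nothing about $P$ beyond
detailed balance and (\ref{uphill}). Both properties survive convex
combination. The Theorem therefore holds for random updating
$P=\sum_i\lambda_iP_i$ with a common $\pi^{(0)}$, as anticipated in
\cite{CPS93}, with $f_+$ computed from $\sum_i\lambda_iP^{(0)}_i$. Like the
original proof, ours does not cover sequential updating $P=P_1\cdots P_n$, for
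which (\ref{split}) generally fails.

\begin{thebibliography}{99}

\bibitem{CPS93} S. Caracciolo, A. Pelissetto and A.D. Sokal, A general
limitation on Monte Carlo algorithms of Metropolis type,
arXiv:hep-lat/9307021 (1993).

\bibitem{CPS90} S. Caracciolo, A. Pelissetto and A.D. Sokal,
J. Stat. Phys. {\bf 60}, 1 (1990).

\bibitem{Metropolis} N. Metropolis, A.W. Rosenbluth, M.N. Rosenbluth,
A.H. Teller and E. Teller, J. Chem. Phys. {\bf 21}, 1087 (1953).

\bibitem{Hastings} W.K. Hastings, Biometrika {\bf 57}, 97 (1970).

\bibitem{note} The same convention is implicit in \cite{CPS93}. For $A=H$ on
a countable $S$ it excludes nothing. Indeed, the support of $\pi$ splits into
closed irreducible classes. On each class, either $H$ is constant, or by
(\ref{uphill}) some move is rejected with positive probability and the class
is aperiodic. By the convergence theorem for aperiodic chains, $P^tH$ then
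tends in mean square to the class average of $H$, so $\rho_{HH}(t)$ has a
limit $\ell\ge0$. If $\ell>0$, the series sums to $+\infty$. If $\ell=0$, it
has a sum because $\rho_{HH}(2k)+\rho_{HH}(2k+1)\ge0$, by (\ref{split}) and
(\ref{square}).

\bibitem{MadrasSlade} N. Madras and G. Slade, {\em The Self-Avoiding Walk}\/
(Birkh\"auser, Boston, 1993), Section 9.2.

\bibitem{NealRosenthal} R.M. Neal and J.S. Rosenthal, Efficiency of reversible
MCMC methods: elementary derivations and applications to composite methods,
arXiv:2305.18268, Section 3.

\bibitem{AndrieuVihola} C. Andrieu and M. Vihola, Establishing some order
amongst exact approximations of MCMCs, arXiv:1404.6909, Section 4, where the
variational formula is attributed to Bellman.

\bibitem{Sherlock} C. Sherlock, Reversible Markov chains: variational
representations and ordering, arXiv:1809.01903.

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A.Q. Wang, Explicit
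convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps
and profiles, arXiv:2211.08959, Section 4.3.

\bibitem{Geyer} C.J. Geyer, Statist. Sci. {\bf 7}, 473 (1992), Theorem 3.1.

\bibitem{Mori} H. Mori, Prog. Theor. Phys. {\bf 33}, 423 (1965).

\end{thebibliography}
\end{document}
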